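# Layer Dependent Widths in Deep ReLU Networks: Optimal Rates per Node and Implementation Details

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation power of ReLU networks is well understood in terms of the number of weights, and for networks whose hidden layers share one width. In terms of the number $U$ of nodes, the known bounds for $s$-Hölder functions of $d$ variables leave a polynomial gap between $(U^2\log U)^{-s/d}$ and $U^{-3s/d}$. We close this gap. For every $s>0$ and $d\ge1$ the optimal error has exact order $U^{-3s/d}$, a rate that networks of equal widths cannot attain. We also find the exact order under a joint budget on nodes and edges, and under a joint budget on nodes and depth. These rates come from upper and lower bounds for general sequences of layer widths, in which a weight counts in proportion to the logarithm of the product of the widths after it. As an application, we show that memorizing $N$ binary labels on $\delta$-separated points requires $\Theta(N^{1/3}+\min\{\log(1/\delta),\sqrt N\})$ nodes in the worst case, in every dimension and for every $\delta\le1/N$.

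## 1 Introduction

Neural networks are deployed under limits on storage, memory and latency, and different measures of size govern these costs. The number of edges determines how many weights are stored. The number of nodes determines how many activations are computed and how large the weight matrices are. A network with few edges can still have many nodes, so optimality for one budget says little about the other.

For edges, the best accuracy is known. Networks with $S$ weights approximate the $s$-Hölder ball on $[0,1]^d$ with optimal error of order $S^{-2s/d}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023a). The corresponding question for nodes was taken up by Shen et al. (2020) and Lu et al. (2021). They divide the node budget between a common width $k$ and a depth $L$, and obtain the rate $(kL)^{-2s/d}$ up to logarithms. With $U=kL$ nodes this is $U^{-2s/d}$. For general networks with $U$ nodes, however, the VC-dimension bound of Bartlett et al. (2019) only excludes errors below the order $U^{-3s/d}$.

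We show that this lower bound is the truth, and that the loss comes from using a common width. Two adjacent layers of width about $U$ store $U^2$ real numbers. About $U$ narrow layers placed after them can read $U$ bits from any one of these numbers. Thus $U$ nodes give access to $U^3$ bits. We develop this observation for general sequences of widths and for all smoothness levels.

**Related Work.** For a common width, Shen et al. (2022) obtained the rate $(k^2L^2\log k)^{-s/d}$ when $s\le1$, and Yang (2024) treated Sobolev and Besov balls. The closest work is Nagler (2026), which obtains $(k^2L^2\log k)^{-s/d}$ for all $s>0$, with bounded weights. As statements about $U$ nodes, these theorems give at best $(U^2\log U)^{-s/d}$. We do not bound the weights.

On the capacity side, Bartlett et al. (1998) used bit extraction to bound the VC-dimension from below, and a layer-by-layer count of sign patterns to bound it from above. Bartlett et al. (2019) proved the upper bound $O(SU)$, together with an upper bound in which early weights count more than late ones. Their lower bound examples use an input dimension that grows with the network. Here the dimension is fixed.

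For memorization, two hidden layers with $O(\sqrt N)$ nodes fit any $N$ distinct points (Huang, 2003; Yun et al., 2019). For separated points, Vardi et al. (2022) reduced the number of weights to about $\sqrt N$, again with about $\sqrt N$ nodes. Yang and Yang (2026) studied the trade-off between a common width and the depth. Siegel (2023b) showed that order $N$ weights are needed when the separation is exponentially small.

**Detailed Contributions.**

1. We bound the approximation error of networks with layer dependent widths from above and below by explicit functions of the widths (Theorem 4.4).
2. We determine the optimal error, without logarithmic gaps, for a node budget, for node and edge budgets, and for node and depth budgets (Corollary 4.5). The last case needs a sharper count of sign patterns than the known VC bounds provide.
3. We determine, up to absolute constants, the number of nodes needed to memorize $N$ separated points (Corollary 4.6).

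## 2 Nonparametric approximation: deep learning setup

Let $\sigma(z)=\max(z,0)$, and let $\log$ denote the base 2 logarithm. A *profile* $\mathbf k=(k_1,\dots,k_L)$ lists the widths of $L\ge1$ hidden layers. Put $k_0=d$ and $k_{L+1}=1$. The class $\mathcal F(\mathbf k)$ consists of the functions

$$\eta_\theta(x)=v_L+W_L\,\sigma\big(v_{L-1}+W_{L-1}\,\sigma(\cdots\sigma(v_0+W_0x))\big),$$

where $W_j$ is a real $k_{j+1}\times k_j$ matrix. The block $\theta_j=(W_j,v_j)$ has $w_j=(k_j+1)k_{j+1}$ entries. We write

$$P_l=w_0+\dots+w_l,\qquad P=P_L.$$

Let $\mathcal F(U,L)$ be the union of $\mathcal F(\mathbf k)$ over profiles with at most $U$ nodes and at most $L$ hidden layers. Let $\mathcal G(U,S)$ be the class of ReLU networks on arbitrary acyclic graphs, with at most $U$ hidden nodes, an affine output, and at most $S$ nonzero weights and biases. This class allows skip connections.

Fix $s>0$ and put $r=\lceil s\rceil$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $r-1$ are bounded by 1, and whose derivatives of order $r-1$ are $(s-r+1)$-Hölder with constant 1. For any fixed $1\le q\le\infty$, the error of a class $\mathcal F$ is

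$$\mathcal E(\mathcal F)=\sup_{f\in\mathcal H^s}\ \inf_{\eta\in\mathcal F}\ \|f-\eta\|_{L^q([0,1]^d)}.$$

We prove upper bounds for $q=\infty$ and lower bounds for $q=1$. The growth function $\Pi_{\mathcal F}(m)$ is the largest number of vectors $(\mathbf 1[\eta(x_i)>0])_{i\le m}$ that $\mathcal F$ realizes on $m$ points.

Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $s$ and $d$.

## 3 Node allocation across layers

**Capacity:** A layer of width $k_l$ can read about $\log k_l$ bits from a stored number. Accordingly, we define

$$\Lambda_j=\sum_{l=\max(j,1)}^L\log k_l,\qquad V(\mathbf k)=\sum_{j=0}^Lw_j\Lambda_j=\sum_{l=1}^LP_l\log k_l.$$

**Interior capacity:** A few layers at each end are needed for arithmetic. For a constant $A>0$, call $j$ *interior* if both $k_1\cdots k_j\ge P^A$ and $k_{j+1}\cdots k_L\ge P^A$. Put

$$V_A(\mathbf k)=\sum_{j\text{ interior}}w_j\Lambda_j.$$

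When all widths are at least 2, at most $A\log P+1$ indices at either end fail to be interior.

**Excess term:** The lower bound also involves

$$\Delta(\mathbf k)=\min\Big\{\sum_{l=1}^LP_l\min(k_l,\log 2L),\ \ \sum_{j=0}^L(L-j)\,w_j\log\frac P{w_j}\Big\}.\tag{1}$$

**Stages:** Suppose all $k_l\ge4$. For an integer $B\ge1$, define the word length $\beta$ and the bit budget $b_l$ of layer $l$ by

$$\beta=\lceil B\log P\rceil,\qquad b_l=\lfloor\tfrac12\log k_l\rfloor\ge\tfrac14\log k_l.$$

Group the layers from left to right, closing a group as soon as its sum of $b_l$ reaches $\beta$. The closed groups are called *stages*. Each has $\beta\le\sum b_l<2\beta$. By Lemma A.6, a stage can perform an arithmetic operation on $\beta$-bit numbers, however its nodes are distributed over its layers.

## 4 Approximation rates

The first lemma shows that a profile can store and retrieve order $V_A(\mathbf k)$ bits. It requires no relation between the widths of different layers.

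**Lemma 4.1 (Existence of lookup tables).** *Let $t,J,B$ be positive integers. There are constants $A,k_*,c>0$, depending only on $t,J,B$, with the following property. For every profile with all $k_l\ge k_*$, there is an integer $M\ge0$ with*

$$cV_A(\mathbf k)\le M\beta\le P^2$$

*such that, for any tables $D_1,\dots,D_J:\{0,\dots,M-1\}\to\{0,\dots,2^\beta-1\}$, the layers between the first $t$ and the last $t$ stages can compute*

$$(a_1,\dots,a_J)\mapsto(D_1(a_1),\dots,D_J(a_J))$$

*while passing on $J$ further real numbers unchanged.*

The next two lemmas give the converse.

**Lemma 4.2 (Growth function bounds).** *For all $m\ge1$, with $C$ depending only on $d$:*

1. *if all $k_l\ge2$, then $\log\Pi_{\mathcal F(\mathbf k)}(m)\le m/10+C\,(V(\mathbf k)+\Delta(\mathbf k))$;*
2. *$\log\Pi_{\mathcal G(U,S)}(m)\le S\log(1+m/S)+CSU$.*

**Lemma 4.3 (Error lower bound).** *Let $\mathcal F$ be a class of continuous functions and let $X\ge1$. If $\log\Pi_{\mathcal F}(m)\le m/10+X$ for all $m$, then $\mathcal E(\mathcal F)\ge cX^{-s/d}$.*

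**Theorem 4.4.** *There are constants $A$ and $k_*$, depending only on $s$ and $d$, such that every profile with all $k_l\ge k_*$ satisfies*

$$c\,\big(V(\mathbf k)+\Delta(\mathbf k)\big)^{-s/d}\ \le\ \mathcal E(\mathcal F(\mathbf k))\ \le\ C\,\big(1+V_A(\mathbf k)\big)^{-s/d}.$$

Hence the error has exact order $V^{-s/d}$ whenever $V_A\asymp V$ and $\Delta=O(V)$. By (1), the second condition holds if every width is either bounded or at least a fixed power of $L$. In general, $\Delta/V$ is at most of order $\log L/\log\log L$ for large $L$.

**Remark (Rates as a function of the profile).** *For a common width $k\ge k_*$ and depth $L\ge C$, we have $V_A\asymp k^2L^2\log k$, which recovers the rate of Nagler (2026). Since $V+\Delta\le Ck^2L^2\log(kL)$, equal widths cannot improve on $(U^2\log U)^{-s/d}$. If instead all widths equal $k_*$ except $k_j=k_{j+1}=K\ge k_*$, with $j$ interior, the error has order $(L^2+K^2(L-j))^{-s/d}$. A wide pair of layers is therefore worth more when it comes earlier.*

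**Proof of Theorem 4.4**

**Discussion.** A grid with about $n^d$ points gives accuracy $n^{-s}$, so we can afford only a bounded number of bits per grid point. We store high order differences of the rounded function values. Related encodings appear in Yarotsky and Zhevnerchuk (2020) and Nagler (2026). Here decoding has to fit into a bounded number of stages of arbitrary shape, and we reduce it to an integer multiplication and a weighted sum of digits. The final median step follows Lu et al. (2021) and Siegel (2023a).

**Proof.** The lower bound follows from Lemmas 4.2 and 4.3. For the upper bound, let $f\in\mathcal H^s$.

*Step 1: a sequence with bounded differences.* Multiply $f$ by a fixed smooth cutoff that equals 1 on $[0,1]^d$ and vanishes outside $(-\frac12,\frac32)^d$. The new $f$ differs from its Taylor polynomial of degree $r-1$ at $x$ by at most $C|x'-x|^s$ at any point $x'$.

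For an integer $n\ge2r$ and $\nu\in\{-n,\dots,2n\}^d$, put

$$i(\nu)=\sum_{h=1}^d(\nu_h+n)(3n+1)^{h-1},\qquad a_{i(\nu)}=\lfloor n^sf(\nu/n)\rfloor.$$

Set $a_i=0$ for $i\ge(3n+1)^d$. Any $r+1$ consecutive terms either lie on one grid line or all vanish. By the Taylor bound, every $r$-th difference of $(a_i)$ therefore has absolute value below $2^{\kappa-1}$, for an integer $\kappa=\kappa(s,d)$.

*Step 2: encoding.* Take $M$ from Lemma 4.1, with constants $t,J,B$ specified below. Put $T=\lfloor(\beta-2)/(2\kappa)\rfloor$. For large $B$ we have $T\ge\max\{r,\beta/(4\kappa)\}$.

Let $n$ be the largest integer with $(3n+1)^d\le MT$. If there is no such $n\ge2r$, then $V_A\le C$ and the zero network suffices. Otherwise $1+V_A\le Cn^d$ and $(3n+1)^d\le P^2$.

Cut the sequence into $M$ blocks of length $T$. For block $u$, write $\alpha_j=a_{uT+j}$ for $0\le j<T$, and $\alpha_j=0$ for $j<0$. Let

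$$\rho_j=\sum_{h=0}^r(-1)^h\binom rh\alpha_{j-h}.$$

Multiplying generating functions by $(1-z)^{-r}$ gives

$$\alpha_j=\sum_{h=0}^{j}G(j-h)\rho_h,\qquad G(v)=\binom{v+r-1}{r-1}\quad(v\ge0).\tag{2}$$

Set $G(v)=0$ for $v<0$. We have $|\rho_h|\le CP^{2s}$ for $h<r$, and $|\rho_h|<2^{\kappa-1}$ for $r\le h<T$. Also $G(v)\le\beta^r$ for $v<T$. Choose $B=B(s,d)$ so large that these bounds, as well as $P^2$ and $P^{2s}$, are at most $2^{\beta-2}$.

At address $u$ of $r+1$ tables, store the words

$$\rho_h+2^{\beta-1}\quad(0\le h<r),\qquad y=\sum_{h=r}^{T-1}(\rho_h+2^{\kappa-1})\,2^{\kappa h}.$$

*Step 3: decoding.* Given a grid index $i$, Lemma A.6(a) yields $u=\lfloor i/T\rfloor$ and $j=i-uT$. The tables return the words of block $u$. Lemma A.6(c) yields the following functions of $j$:

$$G(j-h)\quad(0\le h<r),\qquad 2^{\kappa(T-1-j)},\qquad\Gamma(j)=2^{\kappa-1}\sum_{h=r}^{j}G(j-h).$$

Lemma A.6(b) then gives, exactly, the products $G(j-h)\rho_h$ for $h<r$ and the shifted word

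$$y'=2^{\kappa(T-1-j)}y<2^{2\kappa T}\le 2^{\beta-2}.$$

For $0\le v<T$, consider the base $2^\kappa$ digit of $y'$ in position $T-1-v$. It equals $\rho_{j-v}+2^{\kappa-1}$ if $j-v\ge r$, and it is zero otherwise. Give this digit the weight $G(v)$, and give all higher digits weight zero. These weights do not depend on $j$, so Lemma A.6(a) computes the weighted sum. Subtracting $\Gamma(j)$ leaves the terms of (2) with $h\ge r$. We have thus computed $a_i$ exactly.

*Step 4: interpolation.* Let $x\in[0,1]^d$ and $0\le\zeta<1$. Put $\nu_h=\lfloor nx_h+\zeta\rfloor$. With $\ell_0,\dots,\ell_{r-1}$ the Lagrange polynomials for the points $0,\dots,r-1$, define

$$Q_\zeta(x)=\sum_{\mu\in\{0,\dots,r-1\}^d}n^{-s}a_{i(\nu+\mu)}\prod_{h=1}^d\ell_{\mu_h}(nx_h-\nu_h).$$

This interpolation scheme reproduces polynomials of degree at most $r-1$, and $|nx_h-\nu_h|\le1$. The Taylor bound gives $|Q_\zeta(x)-f(x)|\le Cn^{-s}$.

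The expression is a fixed polynomial in the bounded quantities $n^{-s}a_{i(\nu+\mu)}$ and $nx_h-\nu_h$. By Lemma A.6(b), a bounded number of stages evaluate it with error at most $C4^{-\beta}\le Cn^{-s}$.

*Step 5: removing the discontinuities.* Put $\gamma=1/(2d+1)$. Lemma A.6(a) computes $\nu_h$ correctly unless the fractional part of $nx_h+\zeta$ lies in $(1-\gamma,1)$. Run separate copies of Steps 3 and 4 for $\zeta=0,\gamma,\dots,2d\gamma$.

Each coordinate of $x$ spoils at most one copy. So at least $d+1$ of the $2d+1$ outputs are within $Cn^{-s}$ of $f(x)$, and their median is too. A sorting network of fixed size computes the median, since $\max(u,v)=u+\sigma(v-u)$.

The construction makes one round of parallel table queries. The number of stages before and after that round, the number of queries, and the number of values passed on are bounded in terms of $s$ and $d$. This fixes $t$ and $J$. Outside the tables, layer $l$ needs at most $C2^{b_l}\le C\sqrt{k_l}$ nodes, which is at most $k_l$ after enlarging $k_*$. Unused layers pass on the current values. The error is at most $Cn^{-s}\le C(1+V_A)^{-s/d}$. ∎

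We next optimize over profiles. The quantities $V_A$ and $V+\Delta$ then lead to the same order.

**Corollary 4.5 (Optimal rates per node).** *For every $s>0$ and $d\ge1$:*

1. *$\mathcal E(\mathcal G(U,\infty))\asymp U^{-3s/d}$;*
2. *$\mathcal E(\mathcal G(U,S))\asymp(US)^{-s/d}$ for $U\le S\le U^2$;*
3. *$\mathcal E(\mathcal F(U,L))\asymp\big(U^2L\log(eU/L)\big)^{-s/d}$ for $L_0\le L\le U$, where $L_0=L_0(s,d)$.*

*In each case the upper bound is attained by a single profile, without skip connections.*

For the last result, let $U^*(N,\delta,d)$ be the least $U\ge1$ with the following property. For any $N$ points in the unit ball of $\mathbb R^d$ at mutual distance at least $\delta$, and any labels in $\{0,1\}$, some network with at most $U$ hidden nodes fits the labels exactly.

**Corollary 4.6 (Memorization).** *For all $d\ge1$, $N\ge2$ and $0<\delta\le1/N$, with absolute constants,*

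$$U^*(N,\delta,d)\asymp N^{1/3}+\min\{\log(1/\delta),\sqrt N\}.$$

*This holds with or without skip connections.*

The lemmas and corollaries are proved in Appendix A.

**Remark (Optimal allocation).** *Accuracy $\varepsilon$ requires $US\ge c\,\varepsilon^{-d/s}$. A network with the fewest nodes, of order $\varepsilon^{-d/(3s)}$, must therefore have order $\varepsilon^{-2d/(3s)}$ edges. A network with the fewest edges, of order $\varepsilon^{-d/(2s)}$, must have order $\varepsilon^{-d/(2s)}$ nodes. No architecture is optimal for both budgets.*

## 5 Implementation Details

We describe the network of Lemma 4.1 for one table $D$. The $J$ tables run in parallel.

**Reading stages.** Leave out the first $t$ and the last $t+1$ stages, and call the rest *reading stages*. Label them backwards, so that the last has label 0. For interior $j$, let $m_j$ be the number of reading stages that begin after layer $j+1$.

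**Memory layout.** Put

$$n_l=\Big\lfloor\frac{k_l}{32J}\Big\rfloor,\qquad M=\sum_{j\text{ interior}}n_jn_{j+1}m_j.$$

Split $\{0,\dots,M-1\}$ into consecutive ranges, one for each interior $j$. The range of $j$ consists of $n_jn_{j+1}$ intervals of $m_j$ addresses each. The interval starting at $a_0$ is represented by the record

$$Y=\sum_{p=0}^{m_j-1}D(a_0+p)\,2^{\beta p}.$$

Place two copies of the network of Lemma A.5 in layers $j$ and $j+1$. They return $Y$ and $a_0$ for an address in the range of $j$, and zero for any other address.

Only one record is active for a given address. All records can therefore share the same reading stages, and narrow layers do not obstruct them.

**Algorithm 1** (Table lookup along a profile)

**Input:** an address $a$. Set the registers $y,z,o,v$ to zero. Moving through the layers:

1. After layer $j+1$, for each interior $j$, add the two values returned by layers $j,j+1$ to $z$ and $o$, respectively.
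2. At the start of reading stage $p$, set $y\leftarrow y+z$ and $z\leftarrow0$.
3. During that stage, compute $g=\lfloor y/2^{\beta p}\rfloor$. At its end, set $y\leftarrow y-2^{\beta p}g$.
4. In the next layer, set $v\leftarrow v+g\,\mathbf 1[a-o=p]$.

**Output:** $v$.

Step 4 needs four nodes. Indeed, for an integer $u$ and $0\le g\le2^\beta$,

$$g\,\mathbf 1[u\le0]=\sigma(g-2^\beta u)-\sigma(-2^\beta u),$$

and $\mathbf 1[u=0]=\mathbf 1[u\le0]-\mathbf 1[u+1\le0]$.

## 6 Conclusion and Discussion

Letting the widths vary across layers raises the optimal approximation exponent per node from $2s/d$ to $3s/d$. It also lowers the node cost of memorizing polynomially separated data from about $\sqrt N$ to $N^{1/3}$. The rates in Corollaries 4.5 and 4.6 are exact up to constants.

For an individual profile, Theorem 4.4 is not always exact. It does not use the weights in the outermost layers, and $\Delta$ can exceed $V$ when widths grow very slowly with the depth. For equal widths, the latter gap is already present in the bounds of Bartlett et al. (2019).

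Our constructions use large weights of high precision. High precision is unavoidable at the optimal rate, because the functions in the proof of Lemma 4.3 force $O(U^2)$ weights to encode order $U^3$ bits. We make no claim that gradient methods find these networks.

## Appendix A Proofs of theoretical results

### A.1 Definitions

**Definition A.1 (Register).** A register is an affine function of the outputs of the current hidden layer, or initially of the input.

Affine updates of registers cost no nodes. Passing a register through a layer costs two nodes, since $y=\sigma(y)-\sigma(-y)$. A continuous piecewise linear function of one register with $n$ breakpoints costs at most $n+2$ nodes in one layer.

**Definition A.2 (Activation pattern).** For given inputs, an activation pattern records whether each hidden node has a positive pre-activation on each input.

Given a pattern, replace each $\sigma$ by multiplication with the recorded bit. The pre-activations in layer $l$ then become polynomials in $\theta_0,\dots,\theta_{l-1}$, and these polynomials are affine in each block $\theta_j$ separately.

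### A.2 General Lemmas

**Lemma A.3.**

(a) (Warren, 1968, Theorem 2.) *Given $n\ge Q$ polynomials of degree at most $\ell\ge1$ on $\mathbb R^Q$, the set where none vanishes has at most $(8e\ell n/Q)^Q$ connected components.*

(b) (Milnor, 1964, Theorem 3.) *A subset of $\mathbb R^Q$ defined by weak polynomial inequalities whose degrees sum to $\ell$ has at most $(2+\ell)^Q$ connected components.*

To count the vectors $(\mathbf 1[p_i(\theta)>0])_{i\le n}$, choose one witness $\theta$ for each vector. Subtract a sufficiently small positive constant from every $p_i$. The witnesses keep their vectors, and no polynomial vanishes at a witness. Padding the list if $n<Q$, part (a) bounds the number of vectors by

$$\big(8e\ell(1+n/Q)\big)^Q.\tag{3}$$

We also use the elementary inequality

$$a\log(1+m/a)\le2\lambda m+a\log(1/\lambda)\qquad(a>0,\ 0<\lambda\le1),\tag{4}$$

which follows from $1+m/a\le(1+\lambda m/a)/\lambda$.

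The next lemma is a multi-degree bound; see Basu and Rizzie (2018) for general results of this kind. We derive the form we need from Warren's theorem.

**Lemma A.4.** *Split $Q$ variables into blocks of sizes $w_j$. If $n$ polynomials are each affine in every block, they realize at most*

$$\prod_j\big(8e(n+2Q)/w_j\big)^{w_j}$$

*vectors $(\mathbf 1[p_i>0])_{i\le n}$.*

*Proof.* Choose witnesses and shift the polynomials as above. Rescale the variables so that all witnesses lie in $(-1,1)^Q$. Add the $2Q$ polynomials $1\pm\vartheta$, where $\vartheta$ ranges over the variables.

For each variable in block $j$, substitute $\vartheta=\mathcal T_{w_j}(\xi)$, where $\mathcal T_w$ is the Chebyshev polynomial of degree $w$ and $\xi$ is a new variable. This gives $n+2Q$ polynomials of degree at most $\sum_jw_j=Q$. Every witness has $\prod_jw_j^{w_j}$ real preimages.

Between two solutions of $\mathcal T_w(\xi)=\vartheta$, the polynomial $\mathcal T_w$ takes a value $\pm1$. So distinct preimages of one witness lie in different components of the set where no polynomial vanishes. Preimages of different witnesses also lie in different components, since their signs differ. By Lemma A.3(a) there are at most $(8e(n+2Q))^Q$ components. Dividing by $\prod_jw_j^{w_j}$ gives the claim. ∎

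The following is a version of the two-layer interpolation of Huang (2003) and Shen et al. (2019).

**Lemma A.5.** *Prescribe real values on at most $nn'$ disjoint compact intervals of $\mathbb R$, which may be points. Some network with hidden widths $2n+2$ and $4n'$ takes these values on the intervals, and vanishes at distance at least 1 from their convex hull.*

*Proof.* Split the intervals into at most $n$ consecutive groups of at most $n'$ each. On the intervals of group $a$, the prescribed step function equals

$$\sum_{b=1}^{n'}c_{ab}\big[\sigma(x-t_{ab})-\sigma(x-t'_{ab})\big],$$

where $t_{ab}<t'_{ab}$ lie in the gap before the $b$-th interval of the group, and the $c_{ab}$ match the successive jumps. Unused terms have $c_{ab}=0$.

With $c^\pm=\max(\pm c,0)$, we have $c\,\sigma(u)=\sigma(c^+u)-\sigma(c^-u)$. The sum thus becomes $\sum_{i\le4n'}\pm\sigma(g_{ai}(x))$, with affine $g_{ai}$ and signs that do not depend on $a$.

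Let $g_i$ equal $g_{ai}$ on the hull of group $a$, vanish at distance at least 1 from the whole hull, and be linear in the remaining gaps. The $g_i$ share at most $2n+2$ breakpoints $t$ and vanish far to the left. Hence each is a linear combination of the nodes $\sigma(x-t)$. The required network is $\sum_i\pm\sigma(g_i(x))$. ∎

Parts (a) and (b) below adapt the bit extraction of Bartlett et al. (1998, 2019) and the squaring network of Yarotsky (2017) to varying widths.

**Lemma A.6.** *Let $\beta\ge2$ be an integer, and let consecutive layers have integer budgets $b_l\ge1$ with $\sum b_l\ge\beta$. Each of the following can be computed with at most $C2^{b_l}$ nodes in layer $l$, for an absolute constant $C$.*

(a) *For fixed $0<\gamma\le1$: any fixed linear combination of the binary digits of $\lfloor y\rfloor$, for $y\in[0,2^\beta)$ with $y-\lfloor y\rfloor\le1-\gamma$. In particular, this covers the quotient and remainder of an integer $0\le y<2^\beta Q$ on division by a fixed positive integer $Q$.*

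(b) *The exact product of two integers of absolute value at most $2^{\beta-2}$. Also, for fixed $R$, the product of two reals in $[-R,R]$, with error at most $R^24^{-\beta}$.*

(c) *Any fixed function on $\{0,\dots,\beta-1\}$.*

*Proof.* Reduce the budgets so that they sum to $\beta$. Layers with no remaining budget pass on the registers.

(a) Suppose $y<2^h$ on entering a layer with budget $b$. The leading digit $g=\lfloor y/2^{h-b}\rfloor$ is constant on each of $2^b$ disjoint closed intervals that cover the admissible inputs. Any function of $g$ therefore extends to a piecewise linear function of $y$ with at most $2^{b+1}$ breakpoints. Add the contribution of these $b$ bits to a running sum, and replace $y$ by $y-2^{h-b}g$. For division by $Q$, apply this to $y/Q$ with $\gamma=1/Q$.

(b) Let $\psi(y)=y(1-y)$ on $[0,1]$. Let $I_b$ interpolate $\psi$ linearly at the multiples of $2^{-b}$. Let $Z_b$ be the sawtooth with $Z_b(i2^{-b})=i\bmod2$, linear in between. Then

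$$\psi(y)=I_b(y)+4^{-b}\psi(Z_b(y)).$$

Apply this identity once per layer and drop the final remainder. That remainder lies in $[0,4^{-\beta}/4]$, and it vanishes for $y\in2^{-\beta}\mathbb Z$.

For $|z|\le2^{\beta-1}$ we have $z^2=4^\beta\big(\frac14-\psi(\frac12+2^{-\beta}z)\big)$. So we obtain $z^2$ with an error in $[0,\frac14]$, and exactly when $z$ is an integer. The identity $uv=((u+v)^2-(u-v)^2)/4$ gives products with error at most $1/16$, and exact products of integers. Scaling both arguments by $2^{\beta-2}/R$ gives the second claim.

(c) Write the function as a constant plus a linear combination of the $\sigma(y-i)$, $0\le i\le\beta-2$. Layer $l$ adds $b_l$ of these terms to a running sum. ∎

### A.3 Proofs of the Lemmas and Corollaries in the main paper

**Proof of Lemma 4.1.** Take $A=64B(t+3)$ and $k_*\ge32J$. We use the construction of Section 5. If no index is interior, then $M=0$ and there is nothing to prove.

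*Number of words.* A run of layers with total budget $\Sigma$ contains at least $\Sigma/(2\beta)-2$ complete stages. Also $k_l\le P$ and $\beta\le2B\log P$.

Let $j$ be interior. The layers before $j$ have total budget at least $\frac14(A-1)\log P$, so they contain at least $t$ stages. Since $\Lambda_j\ge A\log P$, the layers after $j+1$ have total budget at least $\frac14(\Lambda_j-2\log P)\ge\Lambda_j/8$. Therefore

$$m_j\ge\frac{\Lambda_j}{16\beta}-t-3\ge\frac{\Lambda_j}{32\beta}.$$

Moreover $n_jn_{j+1}\ge w_j/(2(64J)^2)$. Summing over interior $j$ gives $M\beta\ge cV_A$. In the other direction, $m_j\beta\le\sum_lb_l\le P$ and $\sum_jn_jn_{j+1}\le P$, so $M\beta\le P^2$.

*Correctness.* Suppose $a$ lies in the interval starting at $a_0$, within the range of $j$. Before reading stage $m_j-1$, the register $y$ and all computed quotients $g$ are zero.

At the start of each reading stage $p\le m_j-1$, induction gives $o=a_0$ and $y=Y\bmod2^{\beta(p+1)}$. Lemma A.6(a) therefore applies and yields $g=D(a_0+p)$. Exactly one stage has $p=a-a_0$, so the output is $D(a)$. The last use of Step 4 fits into the one extra stage left out in Section 5.

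*Widths.* For each table, layer $l$ hosts at most two first layers and two second layers from Lemma A.5. These take at most $2(2n_l+2)+8n_l\le16n_l$ nodes, hence at most $k_l/2$ over all tables. Everything else takes at most $CJ2^{b_l}\le CJ\sqrt{k_l}$ nodes, which is at most $k_l/2$ for large $k_*$. ∎

**Proof of Lemma 4.2, part 1.** We first show that

$$P\log P\le CV.\tag{5}$$

Since $\sum_j2^{-(L-j+1)}\le1$, Gibbs' inequality gives

$$\sum_jw_j\log(P/w_j)\le\sum_jw_j(L-j+1)\le2V.$$

Also $\log w_j\le C\Lambda_j$, so $\sum_jw_j\log w_j\le CV$. Adding the two bounds proves (5). We now treat the two expressions in (1) in turn.

*First expression.* We refine the layer-by-layer count of Bartlett et al. (1998, 2019) by merging narrow layers. Put $\tau=\log2L$. Group the layers $1,\dots,L+1$ from left to right, closing a group as soon as it has at least $\tau$ nodes. The last group may be smaller.

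Consider a group ending at layer $l$, and fix the activation pattern of the earlier groups on all $m$ inputs. The group has fewer than $\tau$ nodes before layer $l$. Enumerating their possible activations for each input gives at most $m2^\tau(\tau+k_l)$ polynomials. These have degree at most $L+1$ in $P_{l-1}$ variables, and their signs determine the true signs throughout the group.

Apply (3) to each group, and then (4) with $\lambda=1/(20(L+1))$. This gives

$$\log\Pi_{\mathcal F(\mathbf k)}(m)\le\frac m{10}+C\sum_{\text{groups}}P_{l-1}(\tau+\log k_l).$$

The terms with $\log k_l$ sum to at most $V$. The terms with $\tau$ from the last two groups total at most $2P\tau\le CV$, by (5). Every other group is followed by a closed group of hidden layers, so

$$P_{l-1}\tau\le\sum_{i\text{ in the next group}}P_i\min(k_i,\tau).$$

Summing gives the bound with the first expression in (1).

*Second expression.* We first reduce to at most $P$ inputs, by a component argument going back to Warren (1968) and used for networks by Karpinski and Macintyre (1997). The dependence on $m$ then enters once, instead of once per layer.

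Choose one witness for each output vector on $x_1,\dots,x_m$. Put $g_i(\theta)=\eta_\theta(x_i)-\epsilon_i$, with $\epsilon_i>0$ smaller than every positive output of a witness. The witnesses give distinct sign vectors of $(g_i)$ without zero entries. A locally Lipschitz image of $\mathbb R^P$ in $\mathbb R^{P+1}$ has measure zero. We can therefore choose the $\epsilon_i$ so that no $P+1$ of the $g_i$ have a common zero.

For such a sign vector $\omega$, let $K=\{\theta:\omega_ig_i(\theta)\ge0\text{ for all }i\}$. Take a point of $K$ at which the largest number of the $g_i$ vanish, and let $I$ be their index set. Then $|I|\le P$. Put $Z_I=\{\theta:g_i(\theta)=0\text{ for }i\in I\}$.

By maximality, no other $g_i$ vanishes on $Z_I\cap K$. This nonempty set is thus open and closed in $Z_I$, and it contains a component of $Z_I$. The set $I$, that component and $(\omega_i)_{i\in I}$ determine $\omega$. Hence

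$$\Pi_{\mathcal F(\mathbf k)}(m)\le\big(2e(1+m/P)\big)^P\max_{|I|\le P}\#\{\text{components of }Z_I\},\tag{6}$$

where the inputs are chosen to attain the growth function.

Fix $I$, and count activation patterns on these inputs layer by layer. In layer $l$, Lemma A.4 applies with $n\le Pk_l$ and $Q\le P$. The logarithm of the number of patterns is therefore at most

$$\sum_{l=1}^L\sum_{j<l}w_j\log\frac{24e\,k_lP}{w_j}\le CV+\sum_j(L-j)\,w_j\log\frac P{w_j}.\tag{7}$$

For each realized pattern, require the polynomials of Definition A.2 to be nonnegative at active nodes and nonpositive at inactive nodes. The resulting closed sets cover the parameter space. On each of them the polynomials equal the true pre-activations, because the two branches of $\sigma$ agree at zero.

The intersection of such a set with $Z_I$ is defined by weak inequalities whose degrees sum to at most $CP^3$. By Lemma A.3(b), it has at most $2^{CP\log P}$ components. Combining this with (5), (6), (7) and (4) for $\lambda=1/20$ completes the proof. ∎

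**Proof of Lemma 4.2, part 2.** This is the argument of Goldberg and Jerrum (1995) and Bartlett et al. (2019). Order the nodes topologically. There are at most $(U+d+1)^2$ possible parameters, and hence at most $(U+d+1)^{2S}$ choices of a set of at most $S$ parameters containing the nonzero ones.

For each choice, enumerate the $2^U$ activation patterns of every input. The output signs are determined by the signs of at most $m2^U(U+1)$ polynomials of degree at most $U+1$ in $S$ variables. Now apply (3). ∎

**Proof of Lemma 4.3.** The argument is standard; compare Siegel (2023a). Let $\phi\ge0$ be smooth, supported in $(0,1)^d$, and equal to 1 on $[\frac14,\frac34]^d$. For $m=n^d$ and $\omega\in\{\pm1\}^m$, the function

$$f_\omega(x)=c_0n^{-s}\sum_{\nu\in\{0,\dots,n-1\}^d}\omega_\nu\,\phi(nx-\nu)$$

belongs to $\mathcal H^s$ if $c_0=c_0(s,d)$ is small.

Suppose every $f_\omega$ is within $c_0n^{-s}2^{-d}/8$ in $L^1$ of some $\eta_\omega\in\mathcal F$. Draw $u$ uniformly from $[\frac14,\frac34]^d$. The expected fraction of points $(\nu+u)/n$ at which $\mathbf 1[\eta_\omega>0]\ne\mathbf 1[\omega_\nu=1]$ is at most $1/8$. So for some $u$, this fraction is at most $1/4$ for at least half of the vectors $\omega$.

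A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements, by Hoeffding's inequality. Hence $\Pi_{\mathcal F}(m)\ge e^{m/8}/2$, which forces $m\le13(X+1)$. Taking the least $n$ with $n^d>13(X+1)$ gives a contradiction, and proves the lemma. ∎

**Proof of Corollary 4.5.**

*Lower bounds.* Lemma 4.2(2), inequality (4) and Lemma 4.3 give $\mathcal E(\mathcal G(U,S))\ge c(US)^{-s/d}$. This covers part 2. It also covers part 1, since a network with $U$ nodes has at most $(U+d+1)^2$ parameters.

For part 3, take a profile with at most $U$ nodes and $L'\le L$ layers. Enlarge widths equal to 1 to 2, which at most doubles the number of nodes. Put $R=\sum_j\sqrt{w_j}$. The arithmetic–geometric mean inequality gives $R\le CU$, and $P\le R^2$. Using $\log z\le z$,

$$\sum_jw_j\log\frac P{w_j}\le2\sum_jw_j\log\frac R{\sqrt{w_j}}\le2R^2.$$

So $\Delta\le CU^2L$. By concavity of the logarithm,

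$$V\le PL'\log(2U/L')\le CU^2L\log(eU/L).$$

There are at most $2^U$ profiles, and taking their union adds at most $U$ to the logarithm of the growth function. Lemmas 4.2(1) and 4.3 now give the lower bound.

*Upper bounds.* We may assume that $U$ is large, since the zero network has error at most 1.

For part 2, take $\lfloor c_1U\rfloor$ layers of width $k_*$, and widen the two middle layers to $\lfloor c_1\sqrt S\rfloor$. For small $c_1$, both budgets are respected. The matrix between the wide layers is interior, since the width products on both sides grow exponentially in $U$ while $P\le U^2$. It contributes at least $cSU$ to $V_A$, and Theorem 4.4 applies. Part 1 is the case $S=U^2$.

For part 3, put $L'=\min\{L,\lfloor U/(2k_*)\rfloor\}$ and $k=\lfloor U/(2L')\rfloor\ge k_*$. Take $L'$ layers of width $k$, and widen the two middle layers to $\lfloor U/4\rfloor$. Since $U\le4kL'$, we have $\log P\le C\log(kL')$. The middle matrix is therefore interior once $L'$ exceeds a constant, which defines $L_0$. It contributes at least $cU^2L'\log k\ge cU^2L\log(eU/L)$ to $V_A$. ∎

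**Proof of Corollary 4.6.**

*Upper bound.* We first project to a line, as in Park et al. (2021) and Vardi et al. (2022). Let $g$ be a standard Gaussian vector. The probability that $|g\cdot(x_i-x_j)|\le\delta/N^2$ for some $i\ne j$ is at most $1/2$. By Chebyshev's inequality, the probability that $|g\cdot x_i|>2\sqrt N$ for some $i$ is at most $1/4$.

So some affine map sends the data to points of $[0,2^\beta)$ at mutual distance at least 1, where now $\beta=O(\log(N/\delta))$. Lemma A.5 fits any labels on these points with $O(\sqrt N)$ nodes. It remains to fit them with $O(\beta+N^{1/3})$ nodes.

The integer parts of the projected points are distinct, and we call them keys. We use the universal hash family (Carter and Wegman, 1979)

$$h(y)=\sum_ic_i\,\mathrm{bit}_i(\lfloor y\rfloor)\bmod Q,$$

with independent $c_i$ uniform on $\{0,\dots,Q-1\}$. Two distinct keys collide with probability $1/Q$. There are finitely many points, so their fractional parts are at most $1-\gamma$ for some $\gamma>0$. Two uses of Lemma A.6(a), with all $b_l=1$, compute $h$ with a number of nodes proportional to the key length.

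For $Q=N^2$, some $h$ is injective on the keys. After spending $O(\beta)$ nodes, we may thus assume that the keys have $O(\log N)$ bits.

Next we use a cascade of tables, as in Müller et al. (2014). Let $X_0$ be the set of keys. Given $X_i$ with $|X_i|\le N2^{-i}$, put $Q_i=\lceil N2^{1-i}\rceil$. Under a random hash into $Q_i$ cells, the expected number of keys of $X_i$ that share a cell is at most $N2^{-i-1}$. Fix a hash $h_i$ that achieves this bound, and let $X_{i+1}$ be the set of those keys. The process ends after $O(\log N)$ levels.

If a cell contains exactly one key of $X_i$, let $D_i$ equal $+1$ or $-1$ on that cell, according as the label is 1 or 0. Let $D_i=0$ on all other cells. For each key $y$, the first nonzero term of

$$\sum_i3^{-i}D_i(h_i(y))$$

has the sign corresponding to its label, and it exceeds all later terms together in absolute value. Two more nodes convert this sign into the label.

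Each $D_i$ can be evaluated with $O(Q_i^{1/3})$ nodes. Indeed, the values $D_i(a)/(2Q_i)$ at the points $a/Q_i$ extend to a function in $\mathcal H^1$. Corollary 4.5(1), with $s=d=1$ and $q=\infty$, approximates it within $1/(8Q_i)$ using that many nodes. A bounded number of further nodes round the result.

Run the levels one after another, passing on the key and the partial sum. This multiplies the node count by a constant. The total is

$$O\Big(\beta+\sum_i\big(Q_i^{1/3}+\log N\big)\Big)=O\big(N^{1/3}+\log(1/\delta)\big).$$

*Lower bound.* Place the points on a unit segment, so that we may take $d=1$. Write $U=U^*$. By Lemma 4.2(2) with $S=(U+2)^2$, the class $\mathcal G(U,\infty)$ satisfies

$$\log\Pi(m)\le S\log(1+m/S)+CU^3.\tag{8}$$

It shatters $N$ equally spaced points. By (8) and (4), $U\ge cN^{1/3}$.

For the second term we adapt the counting idea of Siegel (2023b). Put $m=\lfloor1/\delta\rfloor\ge N$. The grid $\{0,1/m,\dots,1\}$ contains $K=\lfloor m/2\rfloor$ disjoint pairs of adjacent points. Choose any $n=\lfloor N/2\rfloor$ of these pairs, and label each pair $(0,1)$. Add one more grid point if $N$ is odd. Every such data set must be fitted.

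On a line, a network with $U$ nodes has at most $2^U$ activation regions, and each is an interval on which the network is affine. So $\{\eta>0\}$ has at most $2^U$ components. One sign vector on the grid therefore shows $(0,1)$ on at most $2^U$ pairs, and serves at most $2^{Un}$ choices. Thus $\binom Kn\le2^{Un}\,\Pi(m+1)$. Since $\binom Kn\ge(m/(2N))^n$, (8) gives

$$n\big(\log m-\log(2N)-U\big)\le CU^2(\log m+U).$$

If $\log m\ge2(U+\log2N)$, this yields $U\ge c\sqrt N$. Otherwise $\log(1/\delta)\le C(U+\log N)\le CU$, because $U\ge cN^{1/3}$. In both cases $U\ge c\min\{\log(1/\delta),\sqrt N\}$. ∎
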